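# Short Proofs of the Converse Bounds for Locally Decodable Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider fixed-length compression of $n$ i.i.d. Bern$(p)$ symbols into bits, where $0<p<1$, and let $q=\min\{p,1-p\}$. Makhdoumi, Huang, Médard and Polyanskiy showed that if each symbol is decoded from two non-adaptive queries, then saving even one bit forces a block error probability of at least $q^2$. We give a short proof that needs no classification of the two-input decoding functions. It follows the two possible values of one stored bit, and rules out each with conditional probability at least $q$. We also give direct proofs of their other two converse bounds, for linear encoders and for linear decoders. A refinement shows that, for $n\ge3$, the exact two-query threshold is $3q^2-2q^3$.

## I. Introduction

### A. Motivation

A compressed file is more useful if one symbol can be read without decompressing the rest. Makhdoumi, Huang, Médard and Polyanskiy [1] formalized this requirement as *locally decodable source coding (LDSC)*. They proved that a Bernoulli source cannot be compressed below rate one, with vanishing block error, in three settings: a linear encoder with a bounded number of queries, a linear decoder, and an arbitrary code with two queries. Queries are non-adaptive throughout.

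Our main subject is the third result, the only one that assumes no algebraic structure. Its proof in [1] is an induction on the code length, with an enumerated base case and five cases for the truth table of a decoding function. Decoders built from products of literals then need a separate analysis of opposite signs, repeated query sets and configurations of three edges.

We replace this analysis with one observation: a Boolean function of a single bit is either constant or a bijection.

### B. Contributions

Let $n$ i.i.d. Bern$(p)$ symbols be stored in $k$ bits with block error probability at most $\epsilon<1$. Assume $0<p<1$ and put $q=\min\{p,1-p\}$. We prove the three converse theorems of [1], with their original constants and numbering:

1. With a linear encoder and $t\ge1$ queries, $\epsilon<q^t$ implies $k\ge n$.
2. With a linear decoder, $k\ge n-\log(1-\epsilon)/\log(1-q)$.
3. With any encoder and two queries, $\epsilon<q^2$ implies $k\ge n$.

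The three proofs are self-contained and independent of each other. The achievability results of [1] are not revisited.

We then find the exact error thresholds in the first statement, for $n\ge t+1$, and in the third, for $n\ge3$. These refinements are not needed for the three proofs.

### C. Related Work

In the data structure literature, Buhrman et al. [2] showed that two non-adaptive probes save no space when all sets of size at most two must be stored without error. Garg and Radhakrishnan [3] discuss this result alongside [1], and note that savings become possible with four probes. Local decoding near the rate-distortion function is studied in [4], and variable-length codes in [5].

The closest arguments come from the range avoidance problem. Given a 2-local map with more outputs than inputs, Guruswami, Lyu and Wang [6] find a string outside its range by fixing outputs one at a time and deducing inputs. Kuntewar and Sarma [7, Prop. 3.2] do so by propagating values around a cycle. Both arguments distinguish gate types. Their goal is a single missing string, whereas we need the missing strings to have total probability at least $q^2$.

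Several of our ingredients are known. Propagating both values of a variable in parallel is the idea of the 2-SAT algorithm of Even, Itai and Shamir [8]. Lemma 1 is the usual passage to a minimal violator of Hall's condition [9]. The proof of Theorem 2 is the standard bound on the probability of a subspace, often credited to Odlyzko [10]. The code in Section III is a syndrome source code [11]. What we add for two queries is the count showing that both propagated assignments can be tested against source symbols that have not yet been revealed.

Section II sets up the problem and proves the three converse bounds. Section III gives the exact thresholds, and Section IV concludes.

## II. Locally Decodable Source Coding (LDSC)

Throughout, $X^n=(X_1,\dots,X_n)$ is i.i.d. Bern$(p)$ with $0<p<1$, and $q=\min\{p,1-p\}$. We take $t\ge1$ and $0\le\epsilon<1$. The restriction of a vector $y$ to a set $U$ of positions is written $y^U$. Linearity is over $\mathbb F_2$.

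**Definition 1** ([1]). An $(n,k,t,\epsilon)$-LDSC consists of maps $f:\{0,1\}^n\to\{0,1\}^k$ and $g=(g_1,\dots,g_n):\{0,1\}^k\to\{0,1\}^n$ such that each $g_i(y)$ depends only on $y^{\mathcal N_i}$, for a fixed set $\mathcal N_i$ of at most $t$ positions, and
$$\mathbb P[g(f(X^n))\ne X^n]\le\epsilon .$$
Writing $k^*(n,\epsilon,t)$ for the least possible $k$, the optimal rate is
$$R^*(t)=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{k^*(n,\epsilon,t)}{n}.$$

**Note 1.** As observed in [1], it suffices to treat deterministic codes, since randomness independent of the source can be fixed to its best value. The identity code is linear, 1-local and error-free, so rate one is achievable in each setting below.

### A. Linear Encoder

Let $f(x)=xG$ with $G\in\mathbb F_2^{n\times k}$. We find a small set of symbols that can be complemented without one of their decoders noticing.

**Theorem 1.** *If an $(n,k,t,\epsilon)$-LDSC has a linear encoder and $\epsilon<q^t$, then $k\ge n$.*

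*Proof:* Suppose $k<n$. Then some row $i$ of $G$ lies in the span of the other rows. Keep only the columns in $\mathcal N_i$. The other rows now span a space of dimension at most $t$, so row $i$ is the sum of $s\le t$ of them. Let $S$ consist of $i$ and these $s$ indices.

Complementing $x^S$ changes $x_i$ but none of the bits read by $g_i$. Hence, for any fixed values of the symbols outside $S$,
$$g_i\text{ errs on one word of each complementary pair in }\{0,1\}^S. \tag{1}$$
If $s=0$, this gives $\epsilon\ge q\ge q^t$. If $s\ge1$, let $b$ be a symbol of probability $q$, and take the two words equal to $b$ throughout $S\setminus\{i\}$. They lie in different pairs, and neither is more likely than its complement. Their total probability is $q^s$, so $\epsilon\ge q^s\ge q^t$. $\square$

**Corollary 1.** *For linear encoders, $R^*(t)=1$ for every fixed $t$.*

*Proof:* Apply Theorem 1 with any $\epsilon<q^t$. $\square$

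### B. Linear Decoder

No locality assumption is needed here.

**Theorem 2.** *If $g$ is linear and the block error probability is at most $\epsilon$, then*
$$k\ge n-\frac{\log(1-\epsilon)}{\log(1-q)}.$$

*Proof:* From the linear forms $g_1,\dots,g_n$, choose a basis of their span, of size $r\le k$. Condition on the $r$ corresponding source symbols. For $X^n$ to lie in the range of $g$, each of the other $n-r$ symbols must take one prescribed value. Thus $1-\epsilon\le(1-q)^{n-r}\le(1-q)^{n-k}$. Taking logarithms gives the claim. $\square$

**Corollary 2.** *For linear decoders, local or not, the optimal rate is one.*

*Proof:* The bound on $n-k$ in Theorem 2 does not depend on $n$. $\square$

### C. General Encoder-Decoder

We now allow any encoder and take $t=2$. The only preparation is a counting lemma.

**Lemma 1.** *Let $\mathcal N_1,\dots,\mathcal N_n\subseteq\{1,\dots,k\}$ with $k<n$. There is a nonempty index set $I$ such that every nonempty subset $U$ of $V=\bigcup_{i\in I}\mathcal N_i$ meets $\mathcal N_i$ for at least $|U|+1$ indices $i\in I$.*

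*Proof:* Choose $I$ minimal subject to $|I|>|\bigcup_{i\in I}\mathcal N_i|$, an inequality that the full index set satisfies. The indices in $I$ whose sets avoid $U$ form a proper subset of $I$, so by minimality there are at most $|V|-|U|$ of them. At least $|I|-|V|+|U|\ge|U|+1$ indices remain. $\square$

**Theorem 3.** *If an $(n,k,2,\epsilon)$-LDSC has $\epsilon<q^2$, then $k\ge n$.*

*Proof:* Suppose $k<n$, and take $I$ and $V$ from Lemma 1. Correct decoding requires a solution $y$ of the equations
$$g_i(y)=X_i,\qquad i\in I. \tag{2}$$
We show that with probability at least $q^2$ there is none. If $V$ is empty, the left sides are constants and this is clear.

Otherwise, we reveal the $X_i$ one at a time. We maintain a set $U\subseteq V$ and a list of *candidates* for $y^U$, such that every solution of (2) agrees with a candidate. Initially $U$ is a single position, and the candidates are its two values.

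In each round, take the first unused equation $i\in I$ for which $\mathcal N_i$ meets $U$. It has at most one unknown $y_j$ outside $U$. Once a candidate is substituted, $g_i$ is therefore a constant or a bijective function of $y_j$.

- *Extension.* If $g_i$ is bijective under every candidate, reveal $X_i$, solve for $y_j$ under each candidate, and add $j$ to $U$.
- *Test.* Otherwise, take the first candidate that makes $g_i$ a constant $c$, and then reveal $X_i$. If $X_i\ne c$, delete that candidate. If $X_i=c$, give up.

As long as a candidate remains and we have not given up, there have been $|U|-1$ extensions and at most one test. So at most $|U|$ equations have been used, and Lemma 1 supplies one for the next round. Since $I$ is finite, we eventually give up or delete both candidates.

In a test, $i$ and $c$ are determined by the symbols revealed earlier, so $X_i\ne c$ has conditional probability at least $q$. Both candidates are therefore deleted with probability at least $q^2$, and then (2) has no solution. $\square$

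**Corollary 3.** *For arbitrary encoders, $R^*(2)=1$.*

*Proof:* Apply Theorem 3 with any $\epsilon<q^2$. $\square$

## III. Exact Error Thresholds

We now ask for the least error probability at which a bit can be saved. Let $P(u)$ be the source probability of a word $u$, let $\bar u$ be its complement, and define
$$\beta_m=\frac12\sum_{u\in\{0,1\}^m}\min\{P(u),P(\bar u)\}.$$
This is the total probability of the less likely words, one from each complementary pair. In particular, $\beta_1=q$ and $\beta_3=3q^2-2q^3$. Summing over the last symbol shows that $\beta_{m+1}\le\beta_m$, since a sum of minima is at most the minimum of the sums.

### A. Linear Encoder

**Theorem 4.** *Let $n\ge t+1$. An $(n,k,t,\epsilon)$-LDSC with a linear encoder exists for some $k<n$ if and only if $\epsilon\ge\beta_{t+1}$.*

*Proof:* If such a code exists, (1) gives $\epsilon\ge\beta_{s+1}\ge\beta_{t+1}$.

Conversely, store the $t$ sums $X_1+X_j$ for $2\le j\le t+1$, and store $X_{t+2},\dots,X_n$ unchanged. This takes $n-1$ bits. The sums determine $(X_1,\dots,X_{t+1})$ up to complementation. Each of the first $t+1$ decoding functions reads all $t$ sums and answers according to the more likely word, with a common rule for ties. The block error probability is $\beta_{t+1}$. $\square$

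### B. General Encoder-Decoder

For two queries, the exact constant comes from continuing where the proof of Theorem 3 gives up.

**Theorem 5.** *Let $n\ge3$. An $(n,k,2,\epsilon)$-LDSC exists for some $k<n$ if and only if $\epsilon\ge3q^2-2q^3$.*

*Proof:* Sufficiency is Theorem 4 with $t=2$.

For necessity, use the procedure of Theorem 3 with two changes: a candidate that passes a test is kept, and each candidate has its own domain. Every solution of (2) still agrees with some candidate. Define the *slack* of a candidate with domain $U$ to be $|U|+1$ minus the number of used equations. A round preserves the slack of a candidate that it extends, and otherwise lowers it by one.

While the slack is positive, Lemma 1 supplies an unused equation meeting $U$. So if only one candidate remains, and its slack is at least $s$, we can continue until it is deleted or has passed $s$ more tests. It is deleted with conditional probability at least
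$$1-(1-q)^s. \tag{3}$$

Run the procedure until some $g_i$ is constant under a candidate $A$, and call the other candidate $B$. Before $X_i$ is revealed, both have slack two. We condition on the history so far and bound the probability of deleting both.

*1) $g_i$ is also constant under $B$.* If the two constants agree, both candidates are deleted with probability at least $q$. If they differ, one is certainly deleted and the other is left with slack one, so (3) again gives at least $q$. This suffices, as $q=\beta_1\ge\beta_3$.

*2) $g_i$ is bijective under $B$.* Reveal $X_i$, test $A$ and extend $B$. With some probability $r\ge q$, candidate $A$ is deleted. By (3), $B$ is then deleted with probability at least $2q-q^2$.

If instead $A$ passes, it has slack one, $B$ has slack two, and the domain of $A$ lies inside that of $B$. Take unused equations meeting the domain of $A$, and extend both candidates as long as the equation is bijective under both. This preserves the slacks and the inclusion, so we reach an equation that is constant under at least one candidate.

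If it is constant under $A$, test $A$. Otherwise, test $B$ and extend $A$. The tested candidate is deleted with probability at least $q$, and the other retains slack at least one. By (3), both are deleted with probability at least $q^2$.

Since $r\ge q$ and $2q-q^2\ge q^2$, the total probability in case 2 is at least
$$r(2q-q^2)+(1-r)q^2\ \ge\ q(2q-q^2)+(1-q)q^2\ =\ 3q^2-2q^3 .\qquad\square$$

Thus, with two queries and $n\ge3$, a linear encoder already attains the least error probability at which a bit can be saved.

## IV. Conclusion and Future Work

For i.i.d. Bernoulli sources, fixed-length binary codes and non-adaptive queries, we obtained the following.

- **Two queries.** The bound $q^2$ of [1] follows from testing two candidate assignments. For $n\ge3$, the exact threshold is $3q^2-2q^3$.
- **Linear encoder.** The bound $q^t$ follows from complementing at most $t+1$ symbols. For $n\ge t+1$, the exact threshold is $\beta_{t+1}$.
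- **Linear decoder.** The bound of [1] follows from conditioning on the symbols that correspond to a basis of the decoding functions.

With three queries, an equation that meets $U$ may contain two new unknowns, so the list of candidates can grow. Our argument does not cover general encoders in that case, and we leave it for future work.

## References

[1] A. Makhdoumi, S.-L. Huang, M. Médard, and Y. Polyanskiy, "On locally decodable source coding," arXiv:1308.5239, 2013.

[2] H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh, "Are bitvectors optimal?" *SIAM J. Comput.*, vol. 31, no. 6, pp. 1723–1744, 2002.

[3] M. Garg and J. Radhakrishnan, "Set membership with non-adaptive bit probes," in *Proc. STACS*, 2017, pp. 38:1–38:13; arXiv:1612.09388.

[4] A. Mazumdar, V. Chandar, and G. W. Wornell, "Local recovery in data compression for general sources," in *Proc. IEEE ISIT*, 2015.

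[5] A. Pananjady and T. A. Courtade, "Compressing sparse sequences under local decodability constraints," arXiv:1504.02063, 2015.

[6] V. Guruswami, X. Lyu, and X. Wang, "Range avoidance for low-depth circuits and connections to pseudorandomness," in *Proc. APPROX/RANDOM*, 2022; ECCC TR22-102.

[7] N. Kuntewar and J. Sarma, "Range avoidance in Boolean circuits via Turan-type bounds," arXiv:2503.17114, 2025.

[8] S. Even, A. Itai, and A. Shamir, "On the complexity of timetable and multicommodity flow problems," *SIAM J. Comput.*, vol. 5, no. 4, pp. 691–703, 1976.

[9] P. Hall, "On representatives of subsets," *J. London Math. Soc.*, vol. 10, pp. 26–30, 1935.

[10] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, pp. 124–133, 1988.

[11] T. C. Ancheta, "Syndrome-source-coding and its universal generalization," *IEEE Trans. Inf. Theory*, vol. 22, no. 4, pp. 432–436, 1976.
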